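# Cut path-metrics, cancellations, and pruning

Claude

*Autonomous unpublished manuscript*

## Abstract

Gonon, Brisebarre, Riccietti and Gribonval bounded the distance between the functions of two ReLU networks with the same parameter signs by the $\ell^1$ distance between their path-liftings. That distance ignores cancellations between paths. We prove that it can be replaced by a weaker rescaling-invariant path-metric, on the same architectures: arbitrary DAGs with biases, skip connections and pooling. The new bound never exceeds the $\ell^1$ bound. For $L$ layers of width $W$, it is within a factor $O(L\sqrt W)$ of the cut norm of the difference of the path-liftings, and this factor is optimal in both $L$ and $W$. For magnitude pruning of random networks of fixed depth, it improves on the $\ell^1$ bound by a factor $\Omega(W^{L/2-1})$, and a semidefinite program certifies this gain. The proof rests on an exact identity: at each input, one structured fractional activation pattern linearizes both networks.

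## 1 Introduction

Guarantees for pruning and quantization start from an estimate of $\|R_\theta(x)-R_{\theta'}(x)\|$, where $R_\theta$ is the function implemented by a network with parameters $\theta$. For a layered network $R_\theta(x)=M_L\,\mathrm{ReLU}(\cdots\mathrm{ReLU}(M_1x))$, the layer-by-layer argument of Neyshabur et al. [2018] bounds the Euclidean distance by

$$\Sigma(\theta,\theta',x):=\|x\|_2\sum_{\ell=1}^L\Big(\prod_{k>\ell}\|M_k\|\Big)\|M_\ell-M'_\ell\|\Big(\prod_{k<\ell}\|M'_k\|\Big),\tag{1}$$

with spectral norms. This quantity changes under the neuron-wise rescalings that preserve $R_\theta$. Gonon et al. [2024b, Theorem 3.1; 2025] obtained an invariant bound for general architectures. It uses the path-lifting $\Phi(\theta)$, the vector of the products of weights along paths. If $\theta_e\theta'_e\ge0$ for every coordinate $e$, then

$$\|R_\theta(x)-R_{\theta'}(x)\|_q\le\max(\|x\|_\infty,1)\,\|\Delta\|_1,\qquad\Delta:=\Phi(\theta)-\Phi(\theta').\tag{2}$$

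They report that the resulting pruning guarantee is of order $10^{26}$ on a ResNet-18, and they ask for sharper metrics on path-liftings, suggesting $\ell^r$ norms with $r>1$. There are two difficulties.

- The bound (2) is **blind to cancellations**. It is unchanged if all weights are replaced by their absolute values.
- **Changing the exponent does not help.** Take a scalar-output network without pooling, with set of paths $\mathcal P$, and let $\theta=\mathbf 1$, $\theta'=0$, $x=\mathbf 1$. The distance is $|\mathcal P|$, so a constant in front of $\|\Delta\|_r$ must be at least $|\mathcal P|^{1-1/r}$ at this input. By Hölder's inequality, such a bound is no better than (2).

We use a norm that depends on the signs of the coordinates. For a layered network, the *cut path-metric* is

$$\|\Delta\|_{\mathrm{cut},x}=\max_{D_0,\dots,D_{L-1}}\big\|\big(M_LD_{L-1}\cdots D_1M_1-M'_LD_{L-1}\cdots D_1M'_1\big)D_0x\big\|_q,\tag{3}$$

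where the $D_\ell$ are diagonal $0/1$ matrices. Paths are summed before the norm is taken. The same matrices $D_\ell$ appear in both products, whereas the two ReLU networks generally have different activation patterns.

Maxima over diagonal gates are a standard way to bound the Lipschitz constant of one network in its input [Scaman and Virmaux, 2018; Combettes and Pesquet, 2020]. Wang et al. [2022] relate that problem to the cut norm of Frieze and Kannan [1999]. Rauchwerger et al. [2026] prove Lipschitz continuity of suitably normalized dense networks for a cut distance on the weights. Pairs of networks can also be compared by bound propagation [Paulsen et al., 2020] or semidefinite programming [Li et al., 2021]. These works do not give a bound by a norm of $\Delta$. To our knowledge, (2) and its coordinate-wise refinements are the best previous bounds of that type.

**The first contribution** (Theorem 3.1) is a seminorm $\|\cdot\|_{\mathrm{sw},x}$ on path space such that, under the assumptions of (2),

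$$\|R_\theta(x)-R_{\theta'}(x)\|_q\le\|\Delta\|_{\mathrm{sw},x}\le\min\Big\{\max(\|x\|_\infty,1)\|\Delta\|_1,\ (1+12\kappa)\|\Delta\|_{\mathrm{cut},x}\Big\}.\tag{4}$$

The number $\kappa$ depends only on the graph. It is at most $(L-1)\sqrt W$ for a layered network of width $W$. By comparison, passing from (2) to the cut path-metric can cost a factor of order $W^{(L-1)/2}$.

**The second contribution** is to determine how much (4) gains and how much room remains.

- *Sharp constant* (Theorem 4.1). The best constant in front of the cut path-metric is $\Theta(L\sqrt W)$.
- *Near-optimality on every pair* (Theorem 4.2). A bound in terms of $\Delta$ that does not increase when neurons are deleted can beat (4) by at most a polynomial factor.
- *Pruning* (Section 5). The gain over (2) is $\Omega(W^{L/2-1})$ on random networks. It can also be exponential in $L$ over (1) and (2) at the same time.

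**Plan.** Section 2 defines the model and the seminorms. Section 3 states the main theorem and discusses computation. Section 4 treats optimality and Section 5 treats pruning. Complete proofs are in the appendices.

## 2 Model, path-lifting and gatings

**Model.** We use the model of Gonon et al. [2024a], with biases written as edges. The network is a DAG $(N,E)$. Its *sources* are the input neurons and, if there are biases, a constant neuron $\star$ with $x_\star=1$. The bias of $v$ is the weight of the edge $\star\to v$, so $\theta\in\mathbb R^E$. Neurons without successors are *outputs*, and the other non-source neurons are *hidden*. We discard isolated neurons, which do not contribute to $R_\theta-R_{\theta'}$.

Let $\mathrm{in}(v)$ be the set of edges entering $v$, and let $e^-$ be the origin of the edge $e$. The neuron values are $h_u=x_u$ at sources and

$$h_v=f_v\big((\theta_eh_{e^-})_{e\in\mathrm{in}(v)}\big)$$

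elsewhere. There are three types of neurons:

- identity neurons, with $f_v(y)=\sum_ey_e$;
- ReLU neurons, with $f_v(y)=\max(\sum_ey_e,0)$;
- pooling neurons, where $f_v(y)$ is the bias coordinate, if any, plus the $k$-th largest of the other coordinates.

Outputs are identity neurons, and $R_\theta(x)$ is the vector of their values. A *layered network* means the bias-free ReLU network of (1). We fix $q\in[1,\infty]$.

**Path-lifting.** Let $\mathcal P$ be the set of paths from a source to an output, and let $p_0$ be the source of the path $p$. The path-lifting is $\Phi_p(\theta)=\prod_{e\in p}\theta_e$. For $T,\xi\in\mathbb R^{\mathcal P}$, put

$$\langle T,\xi\rangle_x:=\Big(\sum_{p\text{ ending at }v}T_p\,x_{p_0}\,\xi_p\Big)_{v\text{ output}}.$$

**Definition 2.1 (Gatings and cut seminorm).** A *gating* $a$ assigns a gate in $[0,1]$ to each source and each edge, subject to two rules. The edges entering a given hidden ReLU or identity neuron share the same gate, and the edges entering an output have gate $1$. With $a_p:=a_{p_0}\prod_{e\in p}a_e$, define

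$$\|\xi\|_{\mathrm{cut},x}:=\max_a\|\langle a,\xi\rangle_x\|_q.$$

The vector $\langle a,\xi\rangle_x$ is affine in each free gate, so the maximum is attained at a $0/1$ gating.

**Example.** For layered networks, this definition gives (3). With one hidden layer, one output and $x=\mathbf 1$, the vector $\xi$ is a matrix and $\|\xi\|_{\mathrm{cut},x}$ is its usual cut norm.

For $e\in p$, let $a_{p<e}$ be the product of the gates of $p_0$ and of the edges of $p$ before $e$. Let $a_{p>e}$ be the product of the gates of the edges after $e$.

**Definition 2.2 (One-switch patterns and switch seminorm).** Take three gatings $c,a^1,a^2$ and two vectors $t^1,t^2\in[0,1]^E$ with $c_e+t^1_e+t^2_e\le1$ for every edge. The associated *one-switch pattern* is

$$T_p:=c_p+\sum_{j=1}^2\sum_{e\in p}c_{p<e}\;t^j_e\;a^j_{p>e}.\tag{5}$$

Define $\|\xi\|_{\mathrm{sw},x}:=\max_T\|\langle T,\xi\rangle_x\|_q$, where $T$ ranges over one-switch patterns.

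In each term of (5), the path follows $c$ and switches at most once to another gating. Only the switching edge escapes the rules of Definition 2.1. Taking $t^1=t^2=0$ shows that $\|\xi\|_{\mathrm{cut},x}\le\|\xi\|_{\mathrm{sw},x}$.

**The constant $\kappa$.** The *level* of a neuron is the length of the longest path from a source to it. Let $W_{k\ell}$ be the largest number of antecedents of level $k$ of a hidden neuron of level $\ell$, or $0$ if there is no such neuron. Set

$$\kappa:=\sum_{k<\ell}\sqrt{W_{k\ell}}.$$

A layered network has $\kappa\le(L-1)\sqrt W$, and biases add at most $L-1$. More generally, if the depth is $L$, the fan-in is at most $W$, and each level is fed by at most $s$ levels, then $\kappa\le sL\sqrt W$. ResNets have $s=O(1)$, and the fan-in of a convolution does not depend on the image size.

## 3 Bounding function distances via cut path-metrics

**Theorem 3.1.** *Consider a network as in Section 2 and parameters $\theta,\theta'$ with $\theta_e\theta'_e\ge0$ for every edge $e$ entering a hidden neuron. For every input $x$, there is a one-switch pattern $T$ such that*

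$$R_\theta(x)=\langle T,\Phi(\theta)\rangle_x\qquad\text{and}\qquad R_{\theta'}(x)=\langle T,\Phi(\theta')\rangle_x.\tag{6}$$

*In particular, $\|R_\theta(x)-R_{\theta'}(x)\|_q\le\|\Phi(\theta)-\Phi(\theta')\|_{\mathrm{sw},x}$. Moreover, every $\xi\in\mathbb R^{\mathcal P}$ satisfies*

$$\|\xi\|_{\mathrm{sw},x}\le\max(\|x\|_\infty,1)\|\xi\|_1\qquad\text{and}\qquad\|\xi\|_{\mathrm{sw},x}\le(1+12\kappa)\|\xi\|_{\mathrm{cut},x}.\tag{7}$$

The theorem implies (2) with the same constant. Its bounds depend on the parameters only through $\Phi$, so they are rescaling-invariant. Some sign condition is necessary: as Gonon et al. [2024b] observe, $\mathrm{ReLU}(x)$ and $-\mathrm{ReLU}(-x)$ have the same path-lifting.

**Computation by semidefinite programming.** Take $q=2$. An *operator gating* is defined as in Definition 2.1, except that the gates are linear contractions of some Euclidean space, with the identity on edges entering outputs. Define

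$$\|\xi\|_{\mathrm{cb},x}^2:=\sup\sum_{v\text{ output}}\Big\|\sum_{p=(e_1,\dots,e_n)\text{ ending at }v}x_{p_0}\xi_p\,U_{e_n}\cdots U_{e_1}U_{p_0}\phi\Big\|_2^2,$$

where the supremum is over operator gatings $U$ and unit vectors $\phi$. This is a DAG version of the completely bounded norm of a tensor, for which Gribling and Laurent [2019] give semidefinite formulations. For a difference of two path-liftings, there is no need to enumerate paths.

**Proposition 3.2.** *Let $q=2$. Then $\|\xi\|_{\mathrm{cut},x}\le\|\xi\|_{\mathrm{cb},x}$ for every $\xi$. For all $\theta,\theta'$, the number $\|\Delta\|^2_{\mathrm{cb},x}$ is the value of a semidefinite program with a matrix variable of order $O(|E|)$ and $O(|E|)$ constraints of order at most two. For layered networks, $\|\Delta\|_{\mathrm{cb},x}\le\Sigma(\theta,\theta',x)$.*

Under the assumptions of Theorem 3.1, $(1+12\kappa)\|\Delta\|_{\mathrm{cb},x}$ is therefore an invariant bound given by a convex program of polynomial size. For layered networks, it is at most $12L\sqrt W$ times the infimum of (1) over all rescalings of both networks.

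**Proof sketch of Theorem 3.1.** We propagate a signal through each network, using the same gates $c$ in both, and we maintain the property that the two signals never have opposite signs at a hidden neuron. As long as the two pre-activations of a ReLU neuron agree in sign, one gate serves both networks.

Suppose that they disagree. Their summands still agree in sign edge by edge. This lets us split the incoming edges fractionally into two parts, each of which sums to zero in one of the two networks. These parts give $t^1$ and $t^2$. What passes through $t^1$ is invisible to $\theta'$, so its later gates $a^1$ can be chosen for $\theta$ alone, and symmetrically for $t^2$. No second switch is needed, which gives (6).

Replacing arbitrary edge gates by neuron gates in one layer costs a factor $O(\sqrt W)$. Since a path switches only once, these costs add over the layers instead of multiplying. The details are in Appendices A and B.

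## 4 Optimality of the bound

For layered networks, Theorem 3.1 bounds the function distance by $12L\sqrt W\|\Delta\|_{\mathrm{cut},x}$. The dependence on both depth and width is sharp.

**Theorem 4.1.** *For all $L\ge4$ and $W\ge6$, there is a layered network with $L$ layers, width at most $W$, and scalar input and output, together with parameters satisfying $\theta_e\theta'_e\ge0$ for all $e$, such that*

$$|R_\theta(1)-R_{\theta'}(1)|\ \ge\ \frac{(L-2)\sqrt W}{28}\,\|\Delta\|_{\mathrm{cut},1}\ >\ 0.$$

The proof is in Appendix C. It also shows that every bound depending only on $\Delta$ and $x$ exceeds (1) by a factor $\Omega(\sqrt W)$ on some pair. A loss of this order against (1) therefore cannot be avoided by choosing another path-metric.

We next compare (4) with other bounds on each individual pair. Fix $x$ and a function $B:\mathbb R^{\mathcal P}\to[0,\infty]$.

- $B$ is *valid* for a network if $\|R_\theta(x)-R_{\theta'}(x)\|_q\le B(\Delta)$ whenever $\theta_e\theta'_e\ge0$ for all $e$.
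- $B$ is *monotone* if it does not increase when the coordinates of all paths through a given source or hidden neuron are set to zero.

All weighted $\ell^r$ norms are monotone, and so is the switch seminorm. The bounds (2) and (4) are valid whichever hidden neurons are ReLUs and whichever are identities.

**Theorem 4.2.** *Let $B$ be monotone, and let $\theta_e\theta'_e\ge0$ for all $e$.*

1. *On a DAG without pooling, suppose that $B$ is valid for every choice of ReLU and identity neurons. Then $\|\Delta\|_{\mathrm{cut},x}\le B(\Delta)$, hence $\|\Delta\|_{\mathrm{sw},x}\le(1+12\kappa)B(\Delta)$.*
2. *On a layered network, suppose only that $B$ is valid when all hidden neurons are ReLUs. Then $\|\Delta\|_{\mathrm{cut},x}\le(2L-1)B(\Delta)$, hence $\|\Delta\|_{\mathrm{sw},x}\le24L^2\sqrt W\,B(\Delta)$.*

The proof is in Appendix D. The next section shows that the $\ell^1$-path-metric admits no polynomial guarantee of this kind.

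## 5 Application to pruning

Pruning sets some weights to zero, so it always satisfies the sign condition. A large gain already appears for magnitude pruning of a random network.

**Proposition 5.1.** *Fix $L\ge3$ and $\lambda\in(0,1)$. Consider a layered network with one output and $W$ neurons in every other layer. Draw the weights $\theta$ independently and uniformly in $[-1,1]$, and obtain $\theta'$ by setting to zero those of magnitude less than $\lambda$. There is a universal constant $C$ such that, with probability tending to one as $W\to\infty$,*

$$\|\Delta\|_1\ge\lambda^2(W/4)^L,$$

*while, for all $x$ with $\|x\|_\infty\le1$,*

$$\|\Delta\|_{\mathrm{cb},x}\le2C^LW^{(L+1)/2},\qquad\|\Delta\|_{\mathrm{sw},x}\le(1+12\kappa)\|\Delta\|_{\mathrm{cb},x}\le24LC^LW^{L/2+1}.$$

The proof is in Appendix E. The ratio between the old and the new bound is $\Omega_{L,\lambda}(W^{L/2-1})$. It is unchanged if each layer is multiplied by a positive constant in both networks, as in the usual initializations.

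**Example 5.2 (Exponential gain over both earlier bounds).** Let

$$M_1=\begin{pmatrix}1\\-1\end{pmatrix},\qquad M_2=\dots=M_{L-1}=\begin{pmatrix}1&1\\-1&-1\end{pmatrix},\qquad M_L=\begin{pmatrix}1&1\end{pmatrix},$$

so that $R_\theta(x)=|x|$. Prune the last layer and take $x=1$. With source gate $a_0$ and gates $(a_{\ell,1},a_{\ell,2})$ in layer $\ell$, we have $\langle a,\Delta\rangle_x=a_0\prod_{\ell=1}^{L-1}(a_{\ell,1}-a_{\ell,2})$. The cut path-metric is therefore $1$, and (4) is at most $17L$.

In contrast, $\|\Delta\|_1=2^{L-1}$. The gates $(1,-1)$ are contractions of $\mathbb R$, so $\|\Delta\|_{\mathrm{cb},x}\ge2^{L-1}$. By Proposition 3.2, (1) is at least $2^{L-1}$ under every rescaling.

*Table 1: Comparison of the bounds. The depth is fixed in the fourth column.*

| Bound | Architecture | Invariant | Proposition 5.1 | Example 5.2 |
|---|---|---|---|---|
| Spectral bound (1) | layered | no | $O(W^{(L+1)/2})$ | $\ge2^{L-1}$ |
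| $\ell^1$-path-metric (2) | DAG with pooling | yes | $\Theta(W^L)$ | $2^{L-1}$ |
| Theorem 3.1 | DAG with pooling | yes | $O(W^{L/2+1})$ | $\le17L$ |

**Limitations.** The cut path-metric contains the matrix cut norm, so its exact evaluation is NP-hard [Alon and Naor, 2006]. Its semidefinite relaxation can be loose, as in Example 5.2. The relaxation also costs much more than the two forward passes that evaluate (2) for pruning. We ran no experiments and do not claim that the bound is non-vacuous on trained networks.

## 6 Conclusion

At each input, two ReLU networks with the same signs share a one-switch linearization. This gives a path-metric that is never larger than the $\ell^1$ bound and that accounts for cancellations. It also identifies $\Theta(L\sqrt W)$ as the optimal Lipschitz constant of layered networks for the cut path-metric. Two questions remain: whether $\kappa$ is the right constant for graphs with dense skip connections, and whether a relaxation as cheap as a few forward passes can retain most of the gain.

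# Appendices

## A Proof of Theorem 3.1: the common linearization

Call a vector in $[0,1]^{\mathrm{in}(v)}$ *admissible* if it is the restriction of a gating to $\mathrm{in}(v)$. The first lemma is the usual secant-slope argument.

**Lemma A.1.** *For every non-source neuron $v$ and all $y,\tilde y$, there is an admissible $a$ with $f_v(\tilde y)-f_v(y)=a\cdot(\tilde y-y)$.*

*Proof.* For an identity neuron, take $a=\mathbf 1$. For a ReLU neuron, take the constant vector equal to the secant slope of ReLU between $\sum_ey_e$ and $\sum_e\tilde y_e$, or $0$ if these sums coincide. A pooling function is nondecreasing and $1$-Lipschitz in each coordinate. In that case, pass from $y$ to $\tilde y$ one coordinate at a time and take the successive secant slopes. ∎

**Lemma A.2.** *Suppose that $y_ey'_e\ge0$ for all $e$, and that $z=\sum_ey_e$ and $z'=\sum_ey'_e$ satisfy $zz'<0$. Then there is a vector $\tau$ with entries in $[0,1]$ such that*

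$$(\tau\cdot y,\ \tau\cdot y')=(z,0),\qquad\big((\mathbf 1-\tau)\cdot y,\ (\mathbf 1-\tau)\cdot y'\big)=(0,z').$$

*Proof.* The second identity follows from the first. Replacing $(y,y')$ by $(-y,-y')$ if necessary, assume that $z>0>z'$.

Partition the indices into a set $I_+$ on which $y_e,y'_e\ge0$ and a set $I_-$ on which $y_e,y'_e\le0$. Let $P,P'$ be the sums of $y,y'$ over $I_+$, and let $-Q,-Q'$ be their sums over $I_-$. Then $P>Q\ge0$ and $Q'>P'\ge0$, so $d:=PQ'-P'Q>0$. Set

$$\tau_e=zQ'/d\ \text{ on }I_+,\qquad\tau_e=zP'/d\ \text{ on }I_-.$$

These values lie in $[0,1]$ because $0\le zP'\le zQ'=PQ'-QQ'\le d$. Finally, $\tau\cdot y=z(Q'P-P'Q)/d=z$ and $\tau\cdot y'=z(Q'P'-P'Q')/d=0$. ∎

**Lemma A.3.** *Let $v$ be hidden, write $f=f_v$, and suppose that $y_ey'_e\ge0$ for all $e\in\mathrm{in}(v)$. There are an admissible $c$ and vectors $t^1,t^2\ge0$ with $c+t^1+t^2\le\mathbf 1$ such that $(c\cdot y)(c\cdot y')\ge0$ and*

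$$f(y)=(c+t^1)\cdot y,\qquad t^2\cdot y=0,\qquad f(y')=(c+t^2)\cdot y',\qquad t^1\cdot y'=0.\tag{8}$$

*Proof.* **ReLU and identity neurons.** Let $z,z'$ be the sums of $y,y'$. If $zz'\ge0$, take $t^1=t^2=0$. Take $c=0$ if $v$ is a ReLU neuron and $z,z'\le0$, and $c=\mathbf 1$ otherwise.

If $zz'<0$, take $\tau$ from Lemma A.2 and set

$$c=0,\qquad t^1=\frac{f(y)}{z}\,\tau,\qquad t^2=\frac{f(y')}{z'}\,(\mathbf 1-\tau).$$

Both ratios lie in $\{0,1\}$, so all the requirements hold.

**Pooling neurons.** We first show that $(f(y),f(y'))$ belongs to the compact convex set $\{(w\cdot y,w\cdot y'):w\in[0,1]^{\mathrm{in}(v)}\}$. By the separation theorem, it suffices to check that, for all real $\alpha,\beta$,

$$\alpha f(y)+\beta f(y')\le\sum_e(\alpha y_e+\beta y'_e)_+.\tag{9}$$

Suppose that $\alpha>0>\beta$. By positive homogeneity, the left side is $f(\alpha y)-f(-\beta y')$. By Lemma A.1, this equals $a\cdot(\alpha y+\beta y')$ for some $a$ with entries in $[0,1]$, which gives (9). The case $\beta>0>\alpha$ is symmetric.

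Suppose that $\alpha\beta\ge0$. Lemma A.1 and $f(0)=0$ bound the left side by $\sum_e[(\alpha y_e)_++(\beta y'_e)_+]$. This equals the right side because $(\alpha y_e)(\beta y'_e)\ge0$.

Hence there is an admissible $w$ with $f(y)=w\cdot y$ and $f(y')=w\cdot y'$. If $f(y)f(y')\ge0$, take $c=w$ and $t^1=t^2=0$. Otherwise, apply Lemma A.2 to the entrywise products $w\odot y$ and $w\odot y'$, and take $c=0$, $t^1=\tau\odot w$, $t^2=(\mathbf 1-\tau)\odot w$. ∎

*Proof of (6).* Let $h_v,h'_v$ be the neuron values of the two networks at $x$.

**Construction.** We define the gates and auxiliary numbers $s_v,s'_v$ in topological order, keeping $s_vs'_v\ge0$ at sources and hidden neurons. At a source $u$, all gates equal $1$ and $s_u=s'_u=x_u$. At any other neuron $v$, put, for $e\in\mathrm{in}(v)$,

$$y_e=\theta_es_{e^-},\qquad y'_e=\theta'_es'_{e^-},\qquad\tilde y_e=\theta_eh_{e^-},\qquad\tilde y'_e=\theta'_eh'_{e^-}.$$

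If $v$ is hidden, then $y_ey'_e\ge0$, and Lemma A.3 defines $c,t^1,t^2$ on $\mathrm{in}(v)$. If $v$ is an output, take $c=\mathbf 1$ and $t^1=t^2=0$. In both cases (8) holds.

Set $s_v=c\cdot y$ and $s'_v=c\cdot y'$. Lemma A.3 ensures that $s_vs'_v\ge0$ when $v$ is hidden. Finally, use Lemma A.1 to choose $a^1,a^2$ on $\mathrm{in}(v)$ such that

$$h_v-f_v(y)=a^1\cdot(\tilde y-y),\qquad h'_v-f_v(y')=a^2\cdot(\tilde y'-y').$$

Let $T$ be the resulting pattern (5).

**Verification.** For arbitrary parameters $\vartheta$, define $X^0_u=x_u$ and $X^1_u=X^2_u=0$ at sources, and elsewhere

$$X^0_v=\sum_{e\in\mathrm{in}(v)}\vartheta_ec_eX^0_{e^-},\qquad X^j_v=\sum_{e\in\mathrm{in}(v)}\vartheta_e\big(t^j_eX^0_{e^-}+a^j_eX^j_{e^-}\big)\quad(j=1,2).$$

Expanding these recursions along paths shows that, at an output $v$, the sum $X^0_v+X^1_v+X^2_v$ is the coordinate $v$ of $\langle T,\Phi(\vartheta)\rangle_x$.

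Take $\vartheta=\theta$. We claim that $(X^0_v,X^1_v,X^2_v)=(s_v,\,h_v-s_v,\,0)$ at every neuron. This holds at sources. If it holds at the antecedents of $v$, then $X^0_v=c\cdot y=s_v$ and $X^2_v=t^2\cdot y=0$, while

$$X^1_v=t^1\cdot y+a^1\cdot(\tilde y-y)=\big(f_v(y)-s_v\big)+\big(h_v-f_v(y)\big)=h_v-s_v.$$

The claim follows, and with it the first identity in (6). For $\vartheta=\theta'$, the same induction gives $(X^0_v,X^1_v,X^2_v)=(s'_v,\,0,\,h'_v-s'_v)$, which proves the second. ∎

## B Proof of Theorem 3.1: comparison of the seminorms

**First inequality in (7).** Since $t^1_e+t^2_e\le1-c_e$, a telescoping sum gives

$$0\le T_p\le c_p+\sum_{e\in p}c_{p<e}(1-c_e)=c_{p_0}\le1.$$

Therefore $\|\langle T,\xi\rangle_x\|_q\le\sum_p|x_{p_0}\xi_p|\le\max(\|x\|_\infty,1)\|\xi\|_1$.

**Second inequality in (7).** Let $\delta=\|\xi\|_{\mathrm{cut},x}$. Fix a one-switch pattern $T$ and a vector $\omega$ in the unit ball of the dual norm of $\|\cdot\|_q$. For a path $p$ ending at $v$, put $\eta_p=\omega_vx_{p_0}\xi_p$. Then $|\sum_pa_p\eta_p|\le\delta$ for every gating $a$, and

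$$\omega\cdot\langle T,\xi\rangle_x=\sum_pc_p\eta_p+\sum_{j=1}^2\sum_et^j_em^j_e,\qquad m^j_e:=\sum_{p\ni e}c_{p<e}\,a^j_{p>e}\,\eta_p.$$

On edges entering outputs, $c_e=1$ forces $t^j_e=0$. Let $E_{k\ell}$ be the set of edges from a neuron of level $k$ to a hidden neuron of level $\ell$. Since $8\sqrt2\le12$, it suffices to prove that, for all $j$ and $k<\ell$,

$$\sum_{e\in E_{k\ell}}|m^j_e|\le4\sqrt{2W_{k\ell}}\;\delta.\tag{10}$$

Fix $j,k,\ell$. Let $u$ range over the non-output neurons of level $k$, and $v$ over the hidden neurons of level $\ell$. Write $m_{uv}=m^j_{u\to v}$, with $m_{uv}=0$ if there is no such edge.

By the gates *of a neuron* we mean the gates of its incoming edges, or its own gate if it is a source. Given numbers $\alpha_u,\beta_v\in[0,1]$, define a gating $g$ as follows. The gates of a non-output neuron $w$ are:

- those of $c$, if its level is less than $k$;
- $\alpha_w$ times those of $c$, if its level is $k$;
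- zero, if its level is strictly between $k$ and $\ell$;
- all equal to $\beta_w$, if its level is $\ell$;
- those of $a^j$, if its level exceeds $\ell$.

Levels increase strictly along a path, so a path $p$ meets at most one $u$ and at most one $v$. If it meets no $u$, then $g_p$ does not depend on $\alpha$. If it meets no $v$, then $g_p$ does not depend on $\beta$. If it meets both, but not consecutively, then $g_p=0$. If it contains $e=u\to v$, then $g_p=\alpha_u\beta_vc_{p<e}a^j_{p>e}$. Thus, for some functions $F_1,F_2$,

$$F(\alpha,\beta):=\sum_pg_p\eta_p=F_1(\alpha)+F_2(\beta)+\sum_{u,v}m_{uv}\alpha_u\beta_v,\qquad|F(\alpha,\beta)|\le\delta.$$

For sign vectors $\varepsilon,\zeta$ with positive and negative parts $\varepsilon_\pm,\zeta_\pm$, it follows that

$$\sum_{u,v}m_{uv}\varepsilon_u\zeta_v=F(\varepsilon_+,\zeta_+)-F(\varepsilon_+,\zeta_-)-F(\varepsilon_-,\zeta_+)+F(\varepsilon_-,\zeta_-)\le4\delta.$$

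Maximizing over $\zeta$ gives $\sum_v|\sum_um_{uv}\varepsilon_u|\le4\delta$ for every $\varepsilon$.

We finish as in the mixed-norm inequality of Littlewood [1930]. Khintchine's inequality states that $\mathbb E|\sum_u\varepsilon_ub_u|\ge\|b\|_2/\sqrt2$ for every real vector $b$ and independent uniform signs $\varepsilon_u$ [Szarek, 1976]. For each $v$, at most $W_{k\ell}$ of the $m_{uv}$ are nonzero. Hence

$$\sum_{u,v}|m_{uv}|\le\sqrt{W_{k\ell}}\sum_v\Big(\sum_um_{uv}^2\Big)^{1/2}\le\sqrt{2W_{k\ell}}\ \mathbb E\sum_v\Big|\sum_um_{uv}\varepsilon_u\Big|\le4\sqrt{2W_{k\ell}}\;\delta.$$

This proves (10) and completes the proof of Theorem 3.1. ∎

## C Proof of Theorem 4.1

**Construction.** Let $m=L-2$, and let $n$ be the largest power of two with $3n\le W$. Then $m\ge2$, $n\ge2$ and $n>W/6$. Let $H$ be a Sylvester–Hadamard matrix of order $n/2$, and define the $n\times n$ matrices

$$J=\frac1n\mathbf 1\mathbf 1^\top,\qquad S=\frac1n\begin{pmatrix}1&-1\\-1&1\end{pmatrix}\otimes H.$$

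The entries of $S$ are $\pm1/n$. Also $S\mathbf 1=S^\top\mathbf 1=0$ and $\|S\|=\sqrt{2/n}$.

Each of the $m+1$ hidden layers has three blocks of $n$ neurons. For an $n\times n$ matrix $Y$, let $\theta(Y)$ consist of

$$M_1=\begin{pmatrix}\mathbf 1\\0\\0\end{pmatrix},\qquad M_2=\dots=M_{L-1}=\begin{pmatrix}J&0&0\\Y&J&0\\0&Y&J\end{pmatrix},\qquad M_L=\begin{pmatrix}0&0&\frac1n\mathbf 1^\top\end{pmatrix}.$$

Take $\theta=\theta(S+J)$ and $\theta'=\theta(S-J)$. The entrywise product of $S+J$ and $S-J$ is zero, so the sign condition holds.

**Function distance.** Let $x=1$. Since $(S+J)\mathbf 1=\mathbf 1$, hidden layer $r+1$ of the first network has values $(\mathbf 1,r\mathbf 1,\binom r2\mathbf 1)$. Since $(S-J)\mathbf 1=-\mathbf 1$, every hidden layer of the second network has values $(\mathbf 1,0,0)$. Therefore

$$R_\theta(1)-R_{\theta'}(1)=\binom m2.\tag{11}$$

**Cut path-metric.** Fix a gating $a$. Its source gate is a common factor in $[0,1]$, so we may take it to be $1$. Call *transition $i$* the passage from hidden layer $i$ to hidden layer $i+1$.

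A path with nonzero lifting moves from block 1 to block 2 at some transition $i$, and from block 2 to block 3 at some transition $j>i$. The gated sum over the paths with this route is bilinear in the matrices used at these two transitions. Denote it by $\Psi_{ij}(\cdot,\cdot)$. By bilinearity,

$$\langle a,\Delta\rangle_1=2\sum_{1\le i<j\le m}\big[\Psi_{ij}(S,J)+\Psi_{ij}(J,S)\big].\tag{12}$$

Consider one term $\Psi$ in (12), and let $k\in\{i,j\}$ be the transition carrying $S$. All other transitions on the route carry $J$. Let $b_r\in[0,1]^n$ be the gates of the block visited in layer $r$, and let $\mu_r$ be their mean. Then

$$\Psi=\Big(\prod_{r<k}\mu_r\Big)\frac{b_{k+1}^\top Sb_k}{n}\Big(\prod_{r>k+1}\mu_r\Big).$$

We have $b_{k+1}^\top Sb_k=(\mathbf 1-b_{k+1})^\top S(\mathbf 1-b_k)$ and $\|\mathbf 1-b_r\|_2^2\le n(1-\mu_r)$. The middle factor is thus at most $\|S\|\sqrt{(1-\mu_k)(1-\mu_{k+1})}$ in absolute value. By the arithmetic–geometric mean inequality and $\mu_r\le1$,

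$$|\Psi|\le\frac{\|S\|}2\Big[(1-\mu_k)\prod_{r<k}\mu_r+(1-\mu_{k+1})\prod_{r>k+1}\mu_r\Big].$$

Now fix the position of the other change of block, and let $k$ vary on one side of it. The block visited in a given layer $r$ is the same for all $k\ge r$. It is also the same for all $k<r$. Each of the two terms in the bracket therefore telescopes when summed over $k$, with sum at most $1$. So

$$\sum_{i<j}|\Psi_{ij}(S,J)|\le\|S\|\quad\text{for each fixed }j,\qquad\sum_{j>i}|\Psi_{ij}(J,S)|\le\|S\|\quad\text{for each fixed }i.$$

In each case the fixed index takes $m-1$ values. By (12), $\|\Delta\|_{\mathrm{cut},1}\le4(m-1)\sqrt{2/n}$. This seminorm is positive by (11) and Theorem 3.1. Hence

$$\frac{|R_\theta(1)-R_{\theta'}(1)|}{\|\Delta\|_{\mathrm{cut},1}}\ge\frac{m\sqrt n}{8\sqrt2}\ge\frac{(L-2)\sqrt W}{8\sqrt{12}}\ge\frac{(L-2)\sqrt W}{28}.\qquad∎$$

**Comparison with (1).** Take $L=4$. Every path with nonzero lifting uses exactly two entries of $Y$, so $\Phi(\theta(Y))=\Phi(\theta(-Y))$. The pair $\theta(J+S),\theta(J-S)$ has nonnegative weights and the same $\Delta$ as above. By (11), every valid bound $B(\Delta)$ is at least $1$ on this pair.

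For the same pair, $\|M_1\|\|M_4\|=1$, the middle matrices have norm at most $3$, and their differences have norm $2\|S\|$. So (1) is at most $12\sqrt{2/n}=O(W^{-1/2})$.

## D Proof of Theorem 4.2

*Deleting* a source or hidden neuron means setting its outgoing weights to zero in both networks. This preserves the sign condition and sets to zero the coordinates of $\Delta$ on the paths through that neuron. So it does not increase $B$. Fix a $0/1$ gating $a$, and write $a_v$ for the gate of a hidden neuron $v$.

**Part 1.** Make all hidden neurons identities, and delete the sources and hidden neurons with gate zero. The difference of the outputs is then $\langle a,\Delta\rangle_x$, so its norm is at most $B(\Delta)$.

**Part 2.** Negate, in both networks, the incoming and outgoing weights of a hidden neuron. This preserves the liftings and the sign condition, and it amounts to replacing the activation $\max(z,0)$ by $\min(z,0)$. We may therefore delete any sources and give each hidden neuron any of the activations

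$$0,\qquad\max(z,0),\qquad\min(z,0).$$

If the same choices are made in both networks, the outputs remain within distance $B(\Delta)$.

Define a $0/1$ gating $c$ layer by layer, with $c=a$ on sources. Let $z_v,z'_v$ be the pre-activations of $v$ in the two linear networks gated by $c$ on earlier layers. Set $c_v=a_v$ if $z_vz'_v\ge0$, and $c_v=0$ otherwise. At each neuron, one of the three activations maps $(z_v,z'_v)$ to $c_v(z_v,z'_v)$. Hence $\|\langle c,\Delta\rangle_x\|_q\le B(\Delta)$.

For $1\le\ell<L$, let $K_\ell$ be the set of neurons of layer $\ell$ with $a_v=1$ and $c_v=0$. Let $g^\ell$ be the gating equal to $c$ before layer $\ell$, to the indicator of $K_\ell$ on layer $\ell$, and to $a$ afterwards. Telescoping gives

$$a_p=c_p+\sum_{\ell=1}^{L-1}g^\ell_p.\tag{13}$$

Fix $\ell$, and keep the activations that realize $c$ before layer $\ell$. For $v\in K_\ell$ we have $z_vz'_v<0$, so one of the activations maps $(z_v,z'_v)$ to $(z_v,0)$. Choose it, and delete the other neurons of layer $\ell$. The second network now outputs zero whatever the later choices are, since it has no biases or skip connections.

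In the later layers, successively choose activations that multiply the pre-activation of $v$ in the first network by $a_v$. That network then outputs $\langle g^\ell,\Phi(\theta)\rangle_x$, so this vector has norm at most $B(\Delta)$. By symmetry, the same holds with $\theta'$ in place of $\theta$. By (13),

$$\|\langle a,\Delta\rangle_x\|_q\le\big(1+2(L-1)\big)B(\Delta).$$

In both parts, maximizing over $a$ and applying (7) finishes the proof. ∎

## E Proofs of Propositions 3.2 and 5.1

*Proof of Proposition 3.2.* A gating is an operator gating on $\mathbb R$, which gives the first inequality.

Given an operator gating, define vectors $h_u=h'_u=x_uU_u\phi$ at sources, and elsewhere

$$h_v=\sum_{e\in\mathrm{in}(v)}\theta_eU_eh_{e^-},\qquad h'_v=\sum_{e\in\mathrm{in}(v)}\theta'_eU_eh'_{e^-}.$$

Expanding along paths shows that $\|\Delta\|^2_{\mathrm{cb},x}$ is the supremum of $\sum_{v\text{ output}}\|h_v-h'_v\|_2^2$. The only constraint on a source vector is $\|h_u\|_2^2\le x_u^2$.

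Call a *group* either the set $\mathrm{in}(v)$ of a hidden ReLU or identity neuron, or a single edge entering a pooling neuron. Each group $b$ has its own contraction. This contraction maps the pair

$$(y_b,y'_b)=\sum_{e\in b}(\theta_eh_{e^-},\ \theta'_eh'_{e^-})$$

to some pair $(g_b,g'_b)$. A contraction with prescribed images $(g_b,g'_b)$ exists if and only if

$$\mathrm{Gram}(g_b,g'_b)\preceq\mathrm{Gram}(y_b,y'_b).$$

Indeed, this inequality says that $\alpha y_b+\beta y'_b\mapsto\alpha g_b+\beta g'_b$ is a well-defined contraction on the span of $y_b,y'_b$, and such a map extends by zero on the orthogonal complement.

All the vectors above are fixed linear combinations of the source vectors and the $g_b,g'_b$. The objective and the constraints are thus linear in the Gram matrix of these $O(|E|)$ vectors. Every positive semidefinite matrix is a Gram matrix, so we obtain the announced program.

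For a layered network, stack the vectors of each layer. The input has norm at most $\|x\|_2$. The weights act as $M_\ell\otimes I$, which has norm $\|M_\ell\|$. The gates act as block-diagonal contractions common to both networks. Replacing $M_1,\dots,M_L$ by $M'_1,\dots,M'_L$ one at a time, in this order, and using the triangle inequality gives the bound (1). ∎

*Proof of Proposition 5.1.* The entries of $|M_\ell|$ have mean $1/2$, and those of $|M_1-M'_1|$ have mean $\lambda^2/2$. By Hoeffding's inequality and a union bound, with probability tending to one, every row of every $|M_\ell|$ has sum at least $W/4$, and every row of $|M_1-M'_1|$ has sum at least $\lambda^2W/4$. Keeping only the paths whose first edge is pruned gives

$$\|\Delta\|_1\ge|M_L|\cdots|M_2|\,|M_1-M'_1|\,\mathbf 1\ge\lambda^2(W/4)^L.$$

A matrix with at most $W$ rows and columns, whose entries are independent, centered and in $[-1,1]$, has spectral norm at most $C\sqrt W$ with probability at least $1-2e^{-W}$, for a universal $C$ [Vershynin, 2018, Theorem 4.4.5]. This applies to each of the $2L$ matrices $M_\ell,M'_\ell$.

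Suppose that all these bounds hold, and let $\|x\|_\infty\le1$. Apply Proposition 3.2 to the pairs $(\theta,0)$ and $(\theta',0)$. The triangle inequality gives

$$\|\Delta\|_{\mathrm{cb},x}\le\|x\|_2\Big(\prod_\ell\|M_\ell\|+\prod_\ell\|M'_\ell\|\Big)\le2C^LW^{(L+1)/2}.$$

The output is scalar, so the choice of $q$ plays no role. The last claim follows from (7), Proposition 3.2 and $1+12\kappa\le12L\sqrt W$. ∎
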